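# A SHORT PROOF THAT PRIOR-WEIGHTED TREE SEARCH IMPROVES A POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo Tree Search (MCTS) is often used to generate training targets for the policy that guides it. The main theorem of *Policy Optimization by Local Improvement through Search* (POLISH) supports this practice: with a sufficiently accurate value network, the visit distribution of the search is asymptotically a one-step improvement over the policy. The original proof combines a regret analysis for non-stationary bandits with a lemma on the margin of improvement. In this paper, we replace these steps with two elementary observations. First, an inferior action is eventually selected only while its exploration bonus exceeds a fixed constant. Second, the permitted value error is too small to change which action is best. The resulting proof treats one run of the search at a time and needs no concentration inequality. It also tolerates a larger value error and shows that the improvement is asymptotically the largest possible.

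## 1 INTRODUCTION

Search and learning can be combined in a loop in which a policy guides MCTS and is then trained to imitate the result (Silver et al., 2017; Anthony et al., 2017). Such a loop relies on the search doing better than its guide. Theorem 2 of POLISH gives a sufficient condition for this when exploration is weighted by the policy and leaves are scored by a value network.

The proof in POLISH has three stages. Its Theorem 3 bounds the expected number of visits to inferior actions, using tail inequalities and a union bound over three indices. Its Lemma 1 shows that the greedy action beats the policy by a margin in the estimated values. A final calculation spends that margin on the estimation error.

However, the conclusion concerns only a limit, and it can be reached without estimating any probability. Our contributions are:

- A short, self-contained proof of the theorem, consisting of one comparison of search indices and one comparison of action values.
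- A stronger statement from the same proof. The tail assumptions are dropped, the factor $1-\pi(a^*|s)$ is removed from the error tolerance, and the limit is identified almost surely.
- Two examples, not needed for the proof, showing that two conditions used implicitly in the original argument cannot be omitted.

## 2 RELATED WORK

**Upper Confidence Bounds.** The argument in POLISH adapts the finite-time analyses of UCB (Auer et al., 2002) and UCT (Kocsis & Szepesvári, 2006). From this literature we keep the standard step of turning a lower bound on the bonus into an upper bound on the visit count.

**Sample-Path Analysis.** The closest work to our Lemma 1 is Proposition 1 of Cowan & Katehakis (2015). It bounds visit counts almost surely for a different bonus, assuming only that sample means converge. Fan & Glynn (2022) adapt that analysis to UCB and obtain sharp constants by splitting the count into three sums. Li et al. (2026) compare indices along individual histories of a UCT variant on finite trees with fixed rewards, using two inductions.

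The sample-path method belongs to this line of work, and our lemma is a prior-weighted variant of those bounds. Since we need no sharp constant, a single lower limit is enough. We neither decompose the count nor prove that every action is explored infinitely often.

**Policy Improvement.** That a greedy action is stable under errors smaller than half the action gap is well known; see Farahmand (2011). Applying this fact here makes the margin lemma of POLISH unnecessary. Other explanations of search as policy improvement address different statements. Grill et al. (2020) show that visit counts track a regularized maximizer of the search values, and Danihelka et al. (2022) obtain improvement by changing the selection rule. Efroni et al. (2018) study how multi-step lookahead differs from one-step improvement, a distinction that reappears in our Example 1.

## 3 BACKGROUND & PRELIMINARIES

**Markov Decision Processes.** Consider an MDP with $K\geq 2$ actions, where $K$ is finite, with bounded rewards and discount factor $\gamma\in(0,1)$. A policy $\pi$ has value function $V_\pi$, and a value network supplies an estimate $V_\pi^e$. We fix a state $s$ and abbreviate

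$$p_a=\pi(a|s),\qquad Q(a)=\mathbb{E}[r(s,a)+\gamma V_\pi(s')],\qquad Q^e(a)=\mathbb{E}[r(s,a)+\gamma V_\pi^e(s')],$$

where $s'$ is the successor of $s$ under $a$. Thus $Q(a)=Q_\pi(s,a)$.

**Action Gap.** Let $a^*$ be a maximizer of $Q^e$, and define

$$\Delta=\min_{a\neq a^*}\big(Q^e(a^*)-Q^e(a)\big)\geq 0.$$

## 4 THE SEARCH ALGORITHM

Each search from $s$ selects an action and backs up a return. After $n$ searches, let $N_n(a)$ be the number that selected $a$, and let $M_n(a)$ be their average return. As in the analysis of POLISH, the first $K$ searches try each action once. For $n\geq K$, search $n+1$ selects any maximizer of the index

$$U_n(a)=M_n(a)+c\,p_a\sqrt{\frac{\log n}{N_n(a)}},\tag{1}$$

where $c>0$. The output is the visit distribution $\pi_n(a|s)=N_n(a)/n$.

## 5 THEORETICAL ANALYSIS

We first state the setting of the theorem and match it to that of POLISH. We then state the improvement guarantee. The proofs are in Appendix A.

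### 5.1 THE BANDIT AT THE ROOT

POLISH models the choice of action at $s$ as a non-stationary bandit. We use the following part of that model.

**Assumption 1.** *There are real numbers $\mu(a)$ such that:*

*(i) almost surely, $M_n(a)\to\mu(a)$ for every action $a$ that is selected infinitely often;*

*(ii) $\mu(a)<\mu(a^*)$ whenever $Q^e(a)<Q^e(a^*)$;*

*(iii) $p_{a^*}>0$.*

The original proof relies on all three conditions. Condition (i) is the convergence requirement in its Assumption 2.[^1] Condition (ii) enters in the first line of the proof of its Lemma 1, where the unique optimal arm is identified with $a^*$. Condition (iii) enters in its Equation 20, which needs the optimal arm to have a positive bonus. Conditions (ii) and (iii) are not printed in the statement of its Theorem 2, but Appendix B shows that the statement is false if either is omitted.

When each search samples a successor and backs up $r(s,a)+\gamma V_\pi^e(s')$, conditions (i) and (ii) hold automatically with $\mu=Q^e$, by the strong law of large numbers. In general, the returns may be dependent and non-stationary, and their averages may converge arbitrarily slowly.

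[^1]: That assumption does not name a mode of convergence, but its tail bounds imply almost sure convergence. On the scale used in the original proof, they say that the average $\overline X_k$ of the first $k$ returns of $a$ satisfies $\mathbb{P}\big(|\overline X_k-\mu(a)|\geq C\sqrt{\log(1/\delta)/k}\big)\leq 2\delta$ for large $k$. (The printed radius $C\sqrt{k\log(1/\delta)}$ is the one for sums.) Take $\delta=k^{-2}$ and apply the Borel–Cantelli lemma.

### 5.2 SEARCH AS A POLICY IMPROVEMENT OPERATOR

**Theorem 1.** *Suppose that Assumption 1 holds, that $0\leq\epsilon\leq\Delta$, and that $|V_\pi^e(s')-V_\pi(s')|\leq\frac{\epsilon}{2\gamma}$ at every successor $s'$ of $s$. Then, almost surely,*

$$\lim_{n\to\infty}\mathbb{E}_{a\sim\pi_n(s)}[Q_\pi(s,a)]\;=\;\max_a Q_\pi(s,a)\;\geq\;\mathbb{E}_{a\sim\pi(s)}[Q_\pi(s,a)].\tag{2}$$

Theorem 2 of POLISH is the inequality between the two outer terms under the stronger hypothesis $\epsilon\leq(1-p_{a^*})\Delta$. Its value error bound is likewise applied at successor states, in its Equation 22.

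By bounded convergence, Equation 2 also holds after averaging over runs of the search. Unless $\pi(s)$ is already supported on maximizers of $Q$, the inequality is strict, so almost surely $\pi_n(s)$ strictly improves on $\pi(s)$ for all sufficiently large $n$.

The theorem covers every $c>0$ and arbitrarily small positive $p_{a^*}$, which also closes a gap in the original argument. For an arm with prior $p$, the tail assumption of POLISH gives $t^{-4p^2}$, whereas its Equations 20 and 21 use $e^{p^2}t^{-4}$. With the former bound, its union bound is summable only for $p>\sqrt3/2$.

## 6 CONCLUSION AND FUTURE WORK

The improvement guarantee of POLISH follows from convergence of the average returns and stability of the best action. Like the original theorem, our result is asymptotic. A guarantee for a prescribed search budget would require a rate of convergence for the returns, and it would be useful to know how that budget must grow as $p_{a^*}$ decreases.

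## REFERENCES

T. Anthony, Z. Tian, and D. Barber. Thinking fast and slow with deep learning and tree search. *NeurIPS*, 2017.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.

I. Danihelka, A. Guez, J. Schrittwieser, and D. Silver. Policy improvement by planning with Gumbel. *ICLR*, 2022.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. arXiv:1805.07956, 2018.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

J.-B. Grill, F. Altché, Y. Tang, T. Hubert, M. Valko, I. Antonoglou, and R. Munos. Monte-Carlo tree search as regularized policy optimization. *ICML*, 2020.

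L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

Y. Li et al. Agent-UCT: Upper confidence bounds applied to trees for cost-aware agentic workflow optimization. arXiv:2607.24162, 2026.

POLISH. *Policy Optimization by Local Improvement through Search*. Manuscript.

D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 550:354–359, 2017.

## A PROOFS FROM SECTION 5

We begin with a deterministic property of the index in Equation 1.

**Lemma 1.** *Fix a run on which the convergence in Assumption 1(i) holds. If $\mu(a)<\mu(b)$ and $p_b>0$, then $N_n(a)=O(\log n)$, and hence $\pi_n(a|s)\to0$.*

*Proof.* We may assume that $a$ is selected infinitely often, so that $M_n(a)\to\mu(a)$.

If $b$ is selected infinitely often, then $U_n(b)\geq M_n(b)\to\mu(b)$. Otherwise $M_n(b)$ and $N_n(b)$ are eventually constant, so $U_n(b)\to\infty$. In both cases $\liminf_n U_n(b)\geq\mu(b)$. With $\eta=(\mu(b)-\mu(a))/2$, there is therefore an $n_0\geq K$ such that $U_n(b)-M_n(a)\geq\eta$ for all $n\geq n_0$.

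If $n\geq n_0$ and search $n+1$ selects $a$, then

$$c\,p_a\sqrt{\frac{\log n}{N_n(a)}}=U_n(a)-M_n(a)\geq U_n(b)-M_n(a)\geq\eta,\tag{3}$$

that is, $N_n(a)\leq(cp_a/\eta)^2\log n$. Applying this to the most recent selection of $a$ gives $N_n(a)\leq\max\{n_0,\,1+(cp_a/\eta)^2\log n\}$ for every $n$. $\square$

Proof of Theorem 1:

*Proof.* The bound on the value error gives $|Q^e(a)-Q(a)|\leq\epsilon/2$ for every $a$. Hence, for $a\neq a^*$,

$$Q(a^*)-Q(a)\geq Q^e(a^*)-Q^e(a)-\epsilon\geq\Delta-\epsilon\geq0,\tag{4}$$

so $a^*$ maximizes the true action value $Q$.

Any action with $Q(a)<Q(a^*)$ also has $Q^e(a)<Q^e(a^*)$. This is immediate if $\Delta>0$, while $\Delta=0$ forces $\epsilon=0$ and $Q^e=Q$. By Assumption 1 and Lemma 1 with $b=a^*$, each such action has $\pi_n(a|s)\to0$ almost surely. Therefore $\sum_a\pi_n(a|s)Q(a)\to\max_aQ(a)$, and this maximum is at least the average $\sum_a p_aQ(a)$. $\square$

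## B NECESSITY OF THE IMPLICIT CONDITIONS

Both examples take $\gamma=1/2$ and satisfy the hypotheses printed in Theorem 2 of POLISH.

**Example 1: condition (ii) cannot be omitted.** At $s$, two actions have prior $1/2$ each. Action $a$ pays $1/4$ and ends the episode. Action $b$ pays $0$ and leads to a state $u$. At $u$, two actions end the episode, one paying $1$ with prior $1/4$ and the other paying $0$ with prior $3/4$. Take $V_\pi^e=V_\pi$ and $\epsilon=0$. Then $Q(a)=1/4$, $Q(b)=1/8$ and $a^*=a$.

Let the search expand $u$ and use Equation 1 there as well. If $u$ is visited infinitely often, Lemma 1 applied at $u$ shows that its average return tends to $1$. Thus (i) holds at $s$ with $\mu(a)=1/4$ and $\mu(b)=1/2$, and (iii) also holds. Lemma 1 applied at $s$ now gives

$$\mathbb{E}_{\pi_n(s)}[Q]\to\tfrac18<\tfrac3{16}=\mathbb{E}_{\pi(s)}[Q].$$

The search has found an action that is best under an optimal continuation but worse under $\pi$.

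**Example 2: condition (iii) cannot be omitted.** At $s$, three actions pay $0$ and lead to absorbing states, whose values can be set freely through their rewards. Each search backs up $\gamma V_\pi^e(s')$, so (i) and (ii) hold with $\mu=Q^e$.

| Action | Prior | $(\gamma V_\pi^e(s'),\ \gamma V_\pi(s'))$ | $Q^e$ | $Q$ |
|---|---|---|---|---|
| $a^*$ | $0$ | $(1,\,0.8)$ or $(0,\,-0.2)$, equally likely | $0.5$ | $0.3$ |
| $b$ | $0.1$ | $(0.1,\,0)$ | $0.1$ | $0$ |
| $d$ | $0.9$ | $(0,\,0.2)$ | $0$ | $0.2$ |

The error bound holds with $\epsilon=0.4=(1-p_{a^*})\Delta$, and $\mathbb{E}_{\pi(s)}[Q]=0.18$.

With probability $1/2$, the first return of $a^*$ is $0$. Its index then stays at $0$ while that of $b$ is at least $0.1$, so $a^*$ is never selected again. Lemma 1 gives $\pi_n(d|s)\to0$, and hence $\mathbb{E}_{\pi_n(s)}[Q]\to0$ on this event. Improvement also fails on average over runs, since the upper limit of that average is at most $\frac12\cdot0.3<0.18$.
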